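# The Price of an Unknown Excess Gap in Structured Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit problems in which the learner only has to reach a known threshold $S$ and the arms may carry information about one another. For unrelated arms, a small excess gap $\Delta_*$ (best mean minus threshold) is known to cost a factor $\ln(1/\Delta_*)$. For structured problems, the existing general bounds do not go below $1/\Delta_*$. For every finite-dimensional class of gap functions, we characterize the attainable instance-dependent guarantees, up to factors polynomial in the dimension and in logarithms. The characterization extends to episodic reinforcement learning.

For bandits it yields an exact law. If the minimax regret of the class has exponent $\alpha$ in the horizon, then its optimal satisficing regret has exponent $\beta$ in $1/\Delta_*$, where
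$$\beta(1+\beta)=\frac{2\alpha}{1-\alpha}.$$
Prior knowledge of the excess gap lowers this exponent to $\alpha/(1-\alpha)$. Requiring optimal regret when no arm exceeds the threshold raises it to $2\alpha$. Optimal satisficing and optimal regret are therefore incompatible whenever $0<\alpha<1/2$. For a one-dimensional concave bandit, the optimal satisficing exponent is $(\sqrt5-1)/2$.

## 1. Introduction

In a stochastic bandit problem, a learner repeatedly picks an arm and observes a noisy reward. The usual measure of performance is the regret against the best arm. A *satisficing* learner is instead given a threshold $S$ and pays only for the amount by which its arms fall short of it. If the best arm exceeds $S$, the total shortfall can be bounded independently of time. If it does not, one would like to fall back on a standard regret bound. Michel et al. (2023) summarize this aim as "satisfy if you can, optimize if you must".

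Time-independent bounds depend on the excess gap $\Delta_*$, which is unknown and may be tiny. Rouyer et al. (2026) asked whether they must grow like $1/\Delta_*$. For $K$ unrelated arms they showed that $\ln(1/\Delta_*)$ suffices, at no cost in the order of the standard regret. They also showed that no single algorithm avoids such a logarithm on all instances.

Satisficing is mainly motivated by large decision spaces, where learning has to rely on structure. There the answer changes. Let the arms be $a\in[0,1]$, with means
$$\mu(a)=S+\Delta_*-(a-\theta)^4,\qquad \theta\in[0,1]\text{ and }\Delta_*\text{ unknown}.\tag{1}$$
The following rough calculation shows what to expect. During $T$ rounds, all excess gaps below $T^{-1/2}$ look alike. A learner that promises regret $\Delta_*^{-\beta}$ can thus spend only $T^{\beta/2}$ on exploration. This locates $\theta$ to within $T^{-\beta/4}$ and leaves a suboptimality gap $g=T^{-\beta}$. If the excess gap is in fact $g/2$, the learner pays about $Tg=T^{1-\beta}$, having promised $g^{-\beta}=T^{\beta^2}$. This suggests $\beta^2+\beta\ge1$.

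We prove that this calculation is exact, and that its analogue is exact in every finite-dimensional class. Our results are the following.

- We give a one-step condition, *affordability*, on a proposed regret bound. The bound may be any function of the instance and the horizon that is at most polynomial in $1/\Delta_*$. Affordability is necessary (Theorem 3.2). It is also sufficient, up to a factor that is time-independent on realizable instances (Theorem 4.1).

- For bounds that depend only on $\Delta_*$ and $T$, the condition reduces to one inequality for a modulus of continuity of the square roots of the gaps (Theorems 3.4 and 4.3).

- We determine, for each class, all jointly attainable exponents of satisficing and standard regret (Theorem 5.1). With $\alpha_*$ the minimax regret exponent, the optimal satisficing exponents are:

| Learner | Exponent of $1/\Delta_*$ | In example (1) |
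|---|---|---|
| Given a tight lower bound on $\Delta_*$ | $\alpha_*/(1-\alpha_*)$ | $1/2$ |
| Given no such bound | root of $\beta(1+\beta)=2\alpha_*/(1-\alpha_*)$ | $0.618\ldots$ |
| Given no such bound, and optimal when $\Delta_*\le0$ | $2\alpha_*$ | $2/3$ |

- The characterization by affordability also holds in episodic MDPs (Theorem C.1). There it gives gap-dependent satisficing regret that is polylogarithmic in $1/\Delta_*$.

### 1.1. Related Literature

Hüyük & Tekin (2021) and Michel et al. (2023) proved time-independent bounds for unrelated arms. Rouyer et al. (2026) removed the inverse excess and insufficiency gaps from these bounds. Their lower bound compares two instances in which one arm lies just above or just below the threshold, and it is the starting point of ours. Hajiabolhassan & Ortner (2026) obtained time-independent bounds in communicating MDPs.

The closest work on structured problems is that of Feng et al. (2025). From an algorithm with regret $\widetilde O(T^\alpha)$, where $\alpha\ge1/2$, they obtain satisficing regret $\widetilde O(\Delta_*^{-\alpha/(1-\alpha)})$ while keeping the standard regret. In finite dimension we always have $\alpha_*\le1/2$. We show that for $0<\alpha_*<1/2$ their formula for the exponent no longer holds, and the two objectives conflict. Our algorithm borrows their device of testing an arm drawn at random from an exploration run.

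Affordability compares loss with information, an idea taken from information-directed sampling (Russo & Van Roy, 2014; Kirschner & Krause, 2018) and the decision-estimation coefficient (Foster et al., 2021; 2023). Here each instance's loss is divided by its own allowance. Information is measured by widths, as in Russo & Van Roy (2013). Instance-optimal logarithmic regret is studied by Graves & Lai (1997), Dong & Ma (2023) and Wagenmaker & Foster (2023). Lattimore (2015) and Hadiji (2019) describe trade-offs between instances for standard regret in particular classes. Deriving rates from a modulus of continuity is classical in statistics (Donoho & Liu, 1991).

## 2. Problem Setting and Notation

The arms form a compact metric space $\mathcal A$, possibly finite. A *gap function* is a continuous map $\Delta:\mathcal A\to[0,1]$ with minimum $0$. The learner knows $S$ and a class $\mathcal G$ of gap functions. An *instance* is a pair $\nu=(\Delta,\Delta_*)\in\mathcal G\times[-1,1]$, in which arm $a$ has mean
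$$\mu_\nu(a)=S+\Delta_*-\Delta(a).$$
The structure thus constrains the differences between arms, but not their common level. The instance is *realizable* if $\Delta_*>0$.

Let $\mathcal V$ be the linear span of $\mathcal G$ and the constant functions. Our only assumption on $\mathcal G$ is that $d=\dim\mathcal V$ is finite. This covers any structure on the gaps of $K$ arms, and linear bandits with an unknown intercept and an arbitrary parameter set. Bounded subsets of $\mathcal V$ are equicontinuous, so the suprema of means or gaps used below are continuous in the arm.

In round $t$ the learner plays $a_t$ and receives a fresh sample $X_t$ with mean $\mu_\nu(a_t)$. Upper bounds hold for all $1$-sub-Gaussian noise, and lower bounds for standard Gaussian noise. With $x^+=\max\{x,0\}$, define
$$\ell_\nu(a)=\big(\Delta(a)-\Delta_*^+\big)^+,\qquad \mathcal L_T(\nu)=\mathbb E_\nu\sum_{t\le T}\ell_\nu(a_t).$$
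On realizable instances, $\mathcal L_T$ is the satisficing pseudo-regret $\mathcal R^S_T=\mathbb E\sum_{t\le T}(S-\mu_\nu(a_t))^+$. On the others it is the standard pseudo-regret $R_T=\mathbb E\sum_{t\le T}\Delta(a_t)$.

**Definition 2.1.** A *guarantee* is a function $H(\nu,T)\in[1,\infty]$ that is nondecreasing in $T$. It is *attainable* if one algorithm has $\mathcal L_T(\nu)\le H(\nu,T)$ for all $\nu$ and $T$ under Gaussian noise. It has *degree* $D\ge1$ if $H(\nu,T)\le(2/\Delta_*)^D$ for all realizable $\nu$ and all $T$.

We write $C$ for universal constants. We use barycentric spanners (Awerbuch & Kleinberg, 2008) in the following form.

**Lemma 2.2.** *A nonempty bounded subset of a $d$-dimensional space contains $d$ elements, not necessarily distinct, of which every element is a linear combination with coefficients in $[-2,2]$. For a compact set, $[-1,1]$ suffices.*

*Proof.* Among the bases of its span contained in the set, choose one whose absolute determinant is at least half the supremum, or maximal in the compact case. Apply Cramer's rule. $\square$

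## 3. Lower Bounds

For a family $\mathcal C$ of instances, the *width* of arm $a$ is
$$w_{\mathcal C}(a)=\sup_{\nu,\nu'\in\mathcal C}|\mu_\nu(a)-\mu_{\nu'}(a)|.$$

**Definition 3.1.** A guarantee $H$ is *affordable* if, for every integer $T\ge1$ and every nonempty family $\mathcal C$, some distribution $p$ on the arms satisfies
$$\mathbb E_p[\ell_\nu]\le5\ln(eT)\,H(\nu,T)\Big(\mathbb E_p[w_{\mathcal C}^2]+\frac1T\Big)\qquad\text{for all }\nu\in\mathcal C.\tag{2}$$

In words, every member of the family can pay for playing $p$ until either some members are told apart or time runs out.

**Theorem 3.2.** *Every attainable guarantee is affordable.*

*Proof.* Fix an algorithm attaining $H$, a family $\mathcal C$, a horizon $T$ and a member $\nu_0\in\mathcal C$. Write $w=w_{\mathcal C}$, $\lambda=\ln(eT)$ and $\mathbb E_0=\mathbb E_{\nu_0}$. Let $\tau$ be the first round $t$ with $\sum_{s\le t}w(a_s)^2\ge1/\lambda$, or $T$ if that comes earlier. Define
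$$p(\cdot)=\frac{\mathbb E_0\sum_{t\le\tau}\mathbb I[a_t\in\cdot\,]}{\mathbb E_0\tau}.$$
Whichever way $\tau$ is reached,
$$\mathbb E_0\tau\cdot\Big(\mathbb E_p[w^2]+\frac1T\Big)=\mathbb E_0\Big[\sum_{t\le\tau}w(a_t)^2+\frac\tau T\Big]\ge\frac1\lambda.\tag{3}$$

Now fix $\nu\in\mathcal C$ and let $W=\sum_{t\le\tau}\ell_\nu(a_t)\in[0,T]$. This variable is determined before the reward of round $\tau$ is seen. Hence $\mathbb E_0W=\mathbb E_\nu[QW]$, where
$$Q=\exp\sum_{t<\tau}\Big(h_t\big(X_t-\mu_\nu(a_t)\big)-\frac{h_t^2}2\Big),\qquad h_t=\mu_{\nu_0}(a_t)-\mu_\nu(a_t).$$
The event $\{t<\tau\}$ is known before $X_t$ is drawn, and $\sum_{t<\tau}h_t^2\le1/\lambda$. The Gaussian exponential martingale therefore gives $\mathbb E_\nu Q^q\le e^{q(q-1)/(2\lambda)}$ for $q>1$. By Hölder's inequality with $q=1+\lambda$, and since $W\le T$ and $H\ge1$,
$$\mathbb E_0W\le e^{1/2}\,T^{1/q}\,(\mathbb E_\nu W)^{1-1/q}\le e^{3/2}H(\nu,T).$$
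Finally $\mathbb E_0W=\mathbb E_0\tau\cdot\mathbb E_p[\ell_\nu]$. Together with (3), this proves (2). $\square$

We next consider guarantees that do not depend on the gap function. Let $F:(0,1]\to[1,\infty]$ be nonincreasing and $r:\mathbb N\to[1,\infty]$ nondecreasing. The guarantee $(F,r)$ equals $F(\Delta_*)$ on realizable instances and $r(T)$ on the others. Its *budget* and *accuracy* at horizon $T$ are
$$b_T=\min\big\{F(T^{-1/2}),\,r(T)\big\},\qquad g_T=\min\Big\{\frac1{\sqrt T},\ \frac{r(T)}T,\ \inf_{0<\varepsilon\le1}\Big(\varepsilon+\frac{F(\varepsilon)}T\Big)\Big\}.$$
Informally, $b_T$ is what may be spent on exploration by time $T$, and $g_T$ is how close to optimal a typical arm must be by then. The next quantity describes the accuracy that a given budget can buy.

**Definition 3.3.** For $\Delta^\circ\in\mathcal G$, let $\mathcal B(\Delta^\circ,b)$ be the set of $\Delta\in\mathcal G$ with $\|\sqrt\Delta-\sqrt{\Delta^\circ}\|_\infty\le b^{-1/2}$. The *modulus* of $\mathcal G$ is
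$$\omega(b)=\sup_{\Delta^\circ\in\mathcal G}\ \min_{a\in\mathcal A}\ \sup_{\Delta\in\mathcal B(\Delta^\circ,b)}\Delta(a).$$

The modulus is nonincreasing. Taking $a$ optimal for $\Delta^\circ$ shows that $\omega(b)\le1/b$. Consequently,
$$b_T\ge\sqrt T\quad\text{implies}\quad g_T=T^{-1/2}\ge\omega(\sqrt T)\ge\omega(b_T).\tag{4}$$

**Theorem 3.4.** *If $(F,r)$ is attainable, then for every $T$, with $\lambda=\ln(eT)$,*
$$\omega(1280\,d\lambda\,b_T)\le1040\,d^3\lambda\,g_T.$$

Arms above the threshold are free, so a learner might hope to explore with them. The proof shows that in finite dimension they reveal little that the budget could not have bought.

*Proof.* By (4) we may assume $b_T<\sqrt T$. Put $u=T^{-1/2}$ and $\delta=1/(1280\,d\lambda b_T)$. Fix a ball $\mathcal B=\mathcal B(\Delta^\circ,1/\delta)$, and let $\overline\Delta$ and $\underline\Delta$ be its pointwise supremum and infimum. Let $p$ satisfy (2) for the family $\mathcal C=\mathcal B\times[0,u]$, and set $I=\mathbb E_p[w_{\mathcal C}^2]+u^2$.

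Lemma 2.2 gives $\Delta^1,\dots,\Delta^d\in\mathcal B$. Since gap functions are nonnegative,
$$\overline\Delta\le2\sum_i\Delta^i\le2du+2\Sigma,\qquad\text{where }\Sigma=\sum_i(\Delta^i-u)^+.\tag{5}$$
Moreover,
$$w_{\mathcal C}\le u+\overline\Delta-\underline\Delta,\qquad \overline\Delta-\underline\Delta\le\min\Big\{\overline\Delta,\ 4\sqrt{\delta\overline\Delta}\Big\}.$$
At arms with $\overline\Delta\le4du$ we get $w_{\mathcal C}\le5du$. At all other arms, (5) gives $\overline\Delta\le4\Sigma$, and so $w_{\mathcal C}^2\le2u^2+128\delta\Sigma$. Thus
$$I\le26d^2u^2+128\,\delta\,\mathbb E_p[\Sigma].$$
Applying (2) to the members $(\Delta^i,u)$ and $(\Delta^i,0)$ gives $\mathbb E_p[\Sigma]\le5d\lambda b_TI$. By the choice of $\delta$, the last term is at most $I/2$. Hence $I\le52d^2/T$.

Write $f_0=r(T)$, and $f_\varepsilon=F(\varepsilon)$ for $\varepsilon>0$. Applying (2) to $(\Delta^i,\varepsilon)$ now yields
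$$\mathbb E_p[\Delta^i]\le260\,d^2\lambda\inf_{0\le\varepsilon\le u}\Big(\varepsilon+\frac{f_\varepsilon}T\Big).$$
The infimum equals $g_T$ if $g_T<u$. Otherwise it is at most $u+b_T/T\le2g_T$. By (5), $\mathbb E_p[\overline\Delta]\le1040\,d^3\lambda g_T$, so some arm satisfies the same bound. The center $\Delta^\circ$ was arbitrary. $\square$

## 4. An Algorithm for Structured Satisficing Bandits

Algorithm 1 attains any affordable guarantee of finite degree, up to a factor. It alternates between exploring according to (2) and testing one arm against a level slightly above $S$. A test that never ends stops all further exploration, much as the counter of uncertain rounds does in Rouyer et al. (2026).

> **Algorithm 1** `afford-and-test`
>
> **Input:** threshold $S$, class $\mathcal G$, affordable guarantee $H$.
>
> **For** phases $k=1,2,\dots$, with $n=4^k$ and $u=2^{-k}$:
>
> 1. *Explore.* For $t=1,\dots,n$, form the confidence set $\mathcal C_t$ of Appendix A from the data of this phase. Draw $a_t$ from a distribution satisfying (2) for $\mathcal C_t$ and horizon $n/4$. If $\mathcal C_t$ is empty, play any arm.
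> 2. *Test.* Draw $\hat a$ uniformly from $a_1,\dots,a_n$. Play it until the sum of $X-S-2u$ over the rewards $X$ of this test falls below $-1/u$.

**Theorem 4.1.** *Let $H$ be affordable and of degree $D$. For all $\nu$ and $T$, Algorithm 1 satisfies*
$$\mathcal L_T(\nu)\le Cd^2\Lambda^4H(\nu,T),\qquad \Lambda=\begin{cases}\min\{\ln(eT),\,D\ln(2d/\Delta_*)\}&\text{if }\Delta_*>0,\\ \ln(eT)&\text{otherwise.}\end{cases}$$
*In the transitional regime $0<\Delta_*\le T^{-1/2}$, it also satisfies*
$$R_T\le Cd^2\ln^4(eT)\,H\big((\Delta,0),T\big).$$

The full proof is in Appendix A.

*Proof sketch.* The squared widths in a phase sum to $O(d^2k^2)$. So (2) bounds the loss of every instance that stays in the confidence set. One of these is the true instance, which bounds the cost of the phase. Another is the true instance lowered by $4u$, and its loss is small only if most arms played are well above $S$. Once $u$ is polynomially small in $\Delta_*$, each test therefore has probability at least $1/2$ of lasting forever.

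As a first application, consider the *optimistic arm* $a^+$ of a family $\mathcal C$, which maximizes $\sup_{\nu\in\mathcal C}\mu_\nu(a)$. The maximal value is $S+M$, where $M=\sup_{\mathcal C}\Delta_*$. Every member $(\Delta,\Delta_*)$ thus satisfies
$$w_{\mathcal C}(a^+)\ge\Delta(a^+)+M-\Delta_*.\tag{6}$$

**Corollary 4.2.** *Let $\Delta_{\min}$ be the infimum of the positive values of $\Delta$, or $1$ if there are none. In every class, the guarantee $H=1/\max\{\Delta_{\min},\Delta_*,T^{-1/2}\}$ is affordable and has degree $1$.*

*Proof.* Write $w=w_{\mathcal C}(a^+)$. By (6), $\ell_\nu(a^+)\le\Delta(a^+)\le w\le\sqrt T(w^2+1/T)$. If the loss is positive, then $w\ge\Delta(a^+)\ge\max\{\Delta_{\min},\Delta_*\}$, and so the loss is also at most $w^2/\max\{\Delta_{\min},\Delta_*\}$. $\square$

The next result is the converse of Theorem 3.4. It is proved in Appendix B.

**Theorem 4.3.** *Suppose that $\omega(b_T)\le g_T$ for all $T$. Then one algorithm satisfies*
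$$\mathcal R_T^S\le Cd^2\ln^4(2d/\Delta_*)\,F(\Delta_*/3)$$
*on all realizable instances, and $R_T\le Cd^2\ln^4(eT)\,r(T)$ whenever $\Delta_*\le T^{-1/2}$.*

## 5. The Attainable Exponents

Call a pair $(\alpha,\beta)$ of nonnegative numbers *attainable* if, for every $\xi>0$, the guarantee $F(\varepsilon)=c\,\varepsilon^{-\beta-\xi}$, $r(T)=c\,T^{\alpha+\xi}$ is attainable for some $c\ge1$. Define
$$\kappa=\liminf_{b\to\infty}\frac{\ln(1/\omega(b))}{\ln b}\in[1,\infty].$$
The modulus is not assumed to follow a power law.

**Theorem 5.1.** *Let $\mathcal G$ be any finite-dimensional class. If $\kappa<\infty$, the pair $(\alpha,\beta)$ is attainable if and only if*
$$\kappa\,\min\Big\{\alpha,\frac\beta2\Big\}\ \ge\ \max\Big\{1-\alpha,\frac1{1+\beta}\Big\}.\tag{7}$$
*If $\kappa=\infty$, every pair is attainable.*

*Proof.* Take $F(\varepsilon)=c\varepsilon^{-\beta}$ and $r(T)=cT^\alpha$, with $\alpha,\beta>0$ and $c\ge1$. Put
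$$x=\min\{\alpha,\beta/2\},\qquad y=\max\{1/2,\ 1-\alpha,\ 1/(1+\beta)\}.$$
Then $b_T=cT^x$ and $T^{-y}\le g_T\le(c+1)T^{-y}$.

If this guarantee is attainable, Theorem 3.4 gives $\omega(T^{x+o(1)})\le T^{-y+o(1)}$ along all integers $T$. Since $\omega$ is monotone, $\kappa x\ge y$.

Conversely, suppose $\kappa x>y$. Then $\omega(b)\le b^{-y/x}$ for all large $b$. For large $c$ this gives $\omega(b_T)\le g_T$ for every $T$, and Theorem 4.3 attains the guarantee up to logarithms.

Apply both statements to $(\alpha+\xi,\beta+\xi)$ for arbitrarily small $\xi>0$. This change strictly increases $x$ and does not increase $y$, and both are continuous. So for finite $\kappa$, the pair is attainable exactly when $\kappa x\ge y$, and for infinite $\kappa$ it always is.

It remains to drop the entry $1/2$ from $y$. That entry exceeds the other two only when $\alpha>1/2$ and $\beta>1$, in which case $\kappa x>1/2$ anyway. $\square$

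We define four optimal exponents, each as an infimum.

- $\alpha_*$ is the exponent of standard regret, with no requirement on realizable instances. It is the minimax regret exponent of $\mathcal G$ when the optimal mean is unknown.
- $\beta_*$ is the exponent of satisficing regret, with no requirement on non-realizable instances.
- $\beta_{\rm both}$ is the least $\beta$ for which $(\alpha_*,\beta)$ is attainable.
- $\beta_{\rm known}$ is the exponent $\beta$ in a bound $O(g^{-\beta})$ on all instances with $\Delta_*\ge g$, when the algorithm may depend on $g$.

**Corollary 5.2.** *In every finite-dimensional class, $\alpha_*=1/(1+\kappa)$ and*
$$\beta_{\rm known}=\frac{\alpha_*}{1-\alpha_*},\qquad\beta_*(1+\beta_*)=\frac{2\alpha_*}{1-\alpha_*},\qquad\beta_{\rm both}=2\alpha_*.$$
*If $0<\alpha_*<1/2$, then $\beta_{\rm known}<\beta_*<\beta_{\rm both}$.*

*Proof.* If $\kappa=\infty$, all four exponents vanish. Suppose $\kappa<\infty$.

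Theorem 3.4 with $F=\infty$ and $r(T)=cT^\alpha$ gives $\kappa\alpha\ge1-\alpha$. For $\alpha=1/(1+\kappa)$, condition (7) holds exactly when $\beta\ge2\alpha$. This determines $\alpha_*$ and $\beta_{\rm both}$.

The choice $\alpha=1$ imposes no requirement. It turns (7) into $\beta(1+\beta)\ge2/\kappa$, which determines $\beta_*$.

Suppose regret $cg^{-\beta}$ is possible for each known $g$. Take $g=T^{-1/2}$ and $r=\infty$, and let $F=cg^{-\beta}$ on $[g,1]$ and $F=\infty$ elsewhere. Then $b_T=cT^{\beta/2}$ and $g_T\le T^{-1/2}$. Applying Theorem 3.4 for each $T$ gives $\kappa\beta\ge1$.

Conversely, if $\kappa\beta>1$, then $\omega(g^{-\beta})\le g/3$ for small $g$. Take $r=\infty$, and let $F=g^{-\beta}$ on $[g/3,1]$ and $F=\infty$ elsewhere. For each $T$, either $b_T=\infty$, or $b_T=g^{-\beta}$ and $g_T\ge g/3$. So Theorem 4.3 applies, and $\beta_{\rm known}=1/\kappa$.

Finally, $\kappa>1$ implies $\beta_*<1$. The identity $\beta_*=2/(\kappa+\kappa\beta_*)$ then gives first $\beta_*>1/\kappa$ and next $\beta_*<2/(\kappa+1)$. $\square$

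**A concave bandit.** In example (1), $d=5$ and $\sqrt{\Delta_\theta(a)}=(a-\theta)^2$. Therefore
$$|\theta-\theta'|\le\big\|\sqrt{\Delta_\theta}-\sqrt{\Delta_{\theta'}}\big\|_\infty\le2|\theta-\theta'|.$$
For $b\ge1$ this gives $b^{-2}/16\le\omega(b)\le b^{-2}$, with the lower bound obtained at the center $\theta=1/2$. Hence $\kappa=2$, $\alpha_*=1/3$ and $\beta_*=(\sqrt5-1)/2$. By (7), attaining this satisficing exponent forces a standard regret exponent of at least $1-\beta_*\approx0.382$.

**Three arms.** Polynomial prices also occur with finitely many arms. The following class is modeled on an example of Lattimore & Szepesvári (2017). For $\eta=T^{-1/2}$ with $T$ large, let
$$\Delta_\theta=\big(\eta\,\theta^+,\ \eta\,(-\theta)^+,\ \tfrac12+\theta\big),\qquad|\theta|\le\tfrac14.$$
For $1\le b\le\eta^{-2}$, the ball around $\theta=0$ contains $\theta=\pm b^{-1/2}/4$, and in every ball $\theta$ is within $2b^{-1/2}$ of the center. So $\eta b^{-1/2}/4\le\omega(b)\le2\eta b^{-1/2}$.

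By Theorem 3.4, any attainable $F$ with $F(\eta)\le\eta^{-2/5}$ has $F(\varepsilon)=\widetilde\Omega(\eta^{-4/5})$ at some $\varepsilon=\widetilde\Theta(\eta^{6/5})$. In contrast, a learner told that $\Delta_*\ge\eta$ has zero regret. One told that $\Delta_*\ge\varepsilon$ has regret $\widetilde O(\eta^{-2/5})$, by Theorem 4.3.

## 6. Conclusion

In finite dimension, a satisficing guarantee can be attained essentially when every family of instances can afford some informative way to play. For worst-case guarantees, this ties the satisficing exponent to the regret exponent through a quadratic equation. Whenever the regret exponent lies strictly between $0$ and $1/2$, not knowing the excess gap has a polynomial price, and keeping optimal standard regret has a further one.

The characterization does not resolve logarithms or powers of the dimension. For unrelated arms, the bound of Rouyer et al. (2026) is sharper than Corollary 4.2, and their lower bound shows that Theorem 4.1 cannot be free of logarithms. We also make no claim that (2) can be solved efficiently for general classes.

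## A. Analysis of the `afford-and-test` Algorithm

### A.1. Confidence Sets

The evaluation functionals $f\mapsto f(a)$ form a compact set that spans the dual of $\mathcal V$. By Lemma 2.2, there are arms $a^1,\dots,a^d$ and a map $\phi:\mathcal A\to[-1,1]^d$ with $f(a)=\sum_i\phi_i(a)f(a^i)$ for all $f\in\mathcal V$. Thus
$$\mu_\nu(a)-S=\langle\vartheta_\nu,\phi(a)\rangle,\qquad\|\vartheta_\nu\|_2\le2\sqrt d,\qquad\langle\mathbf 1,\phi(a)\rangle=1.$$
Within phase $k$, define
$$V_t=I_d+\sum_{s\le t}\phi(a_s)\phi(a_s)^\top,\qquad\hat\vartheta_t=V_t^{-1}\sum_{s\le t}\phi(a_s)(X_s-S).$$
Bounding the trace gives $\ln\det V_n\le d\ln(1+n)$.

We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). The first states that, with probability at least $1-1/n$,
$$\|\hat\vartheta_t-\vartheta_\nu\|_{V_t}\le\sqrt{\ln\det V_t+2\ln n}+2\sqrt d\qquad\text{for all }t\ge0.\tag{8}$$
The second states that always
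$$\sum_{t\le n}\min\big\{1,\|\phi(a_t)\|^2_{V_{t-1}^{-1}}\big\}\le2\ln\det V_n.\tag{9}$$

Let $\rho=9\sqrt{dk}$. Choose an ellipsoid $E_t$ lying between the $V_{t-1}$-balls of radii $\rho$ and $2\rho$ around $\hat\vartheta_{t-1}$, and set $\mathcal C_t=\{\nu':\vartheta_{\nu'}\in E_t\}$. We take the first such ellipsoid in a fixed list of all ellipsoids with rational parameters. Only countably many families then occur, so the algorithm is measurable whatever $H$ and $\mathcal G$ are.

### A.2. A Single Phase

In the next two lemmas we condition on reaching phase $k$.

**Lemma A.1.** *Let $\nu=(\Delta,\Delta_*)$ be the true instance, and let $\nu'=(\Delta,\Delta_*-s)$ be an instance with $0\le s\le4u$. The exploration rounds satisfy*
$$\mathbb E_\nu\sum_{t\le n}\ell_{\nu'}(a_t)\le Cd^2k^3H(\nu',n/4).$$

*Proof.* Since $\vartheta_\nu-\vartheta_{\nu'}=s\mathbf 1$, we have $\|\vartheta_\nu-\vartheta_{\nu'}\|_{V_t}=s\sqrt{d+t}\le4.5\sqrt d$. The right side of (8) is at most $4.1\sqrt{dk}$. So on the event (8), $\nu'$ belongs to every $\mathcal C_t$. Rounds with $\nu'\notin\mathcal C_t$ therefore contribute at most $1$ in expectation.

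In the other rounds, apply (2) conditionally on the past. Their total contribution is at most
$$5\ln(en)\,H(\nu',n/4)\Big(\mathbb E_\nu\sum_{t\le n}w_{\mathcal C_t}(a_t)^2+4\Big).$$
We have $w_{\mathcal C_t}(a)\le\min\{3,\,4\rho\|\phi(a)\|_{V_{t-1}^{-1}}\}$. By (9), the squared widths sum to at most $32\rho^2d\ln(1+n)=O(d^2k^2)$. $\square$

**Lemma A.2.** *If $\mu_\nu(\hat a)\le S+u$, the test lasts at most $10n$ rounds in expectation. If $\mu_\nu(\hat a)\ge S+3u$, it ends with probability at most $e^{-2}$.*

*Proof.* In the first case, surviving $m\ge2n$ rounds requires the noise to sum to at least $mu-1/u\ge mu/2$. This has probability at most $e^{-m/(8n)}$. Summing over $m$ bounds the expected length by $2n+8n$.

In the second case, each increment $\zeta=X-S-2u$ satisfies $\mathbb Ee^{-2u\zeta}\le1$. The claim follows from the maximal inequality for nonnegative supermartingales. $\square$

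### A.3. Proof of Theorem 4.1

An arm with positive loss has mean below $S$. By Lemma A.2, the expected loss of a test is thus at most $10n\,\mathbb E[\ell_\nu(\hat a)]$. As $\hat a$ is drawn uniformly, this is ten times the expected loss of the exploration rounds.

A phase that starts by time $T$ has $n/4\le T$. By Lemma A.1, its expected loss, given that it is reached, is at most $Cd^2k^3H(\nu,T)$. There are at most $\ln(eT)$ such phases. This proves the bound with $\Lambda=\ln(eT)$.

Now let $\Delta_*>0$, and consider a phase with $8u\le\Delta_*$. The instance $\nu'=(\Delta,\Delta_*-4u)$ has excess gap at least $\Delta_*/2$, and its loss is $\ell_{\nu'}(a)=(S+4u-\mu_\nu(a))^+$. Lemma A.1 and the degree bound give
$$\mathbb E\big(S+4u-\mu_\nu(\hat a)\big)^+\le Cd^2k^3(4/\Delta_*)^Du^2.$$
There is an integer $k_*=O(D\ln(2d/\Delta_*))$ such that, for all $k\ge k_*$, we have $8u\le\Delta_*$ and the right side is at most $u/4$. For these phases, Markov's inequality gives $\mu_\nu(\hat a)\ge S+3u$ with probability at least $3/4$. The test then lasts forever with probability at least $\frac34(1-e^{-2})>\frac12$.

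Phase $k$ is therefore reached with probability at most $2^{-(k-k_*)^+}$. Since $\sum_kk^32^{-(k-k_*)^+}=O(k_*^4)$, the time-independent factor follows.

Finally, let $0<\Delta_*\le T^{-1/2}$. Every phase that starts by time $T$ has $\Delta_*\le2u$. So Lemma A.1 applies to $\nu'=(\Delta,0)$, whose loss is $\Delta$. A test that starts by time $T$ has $n<T$, and hence $\Delta_*<u$. The first part of Lemma A.2 then applies to every arm. Summing over phases as above bounds $R_T$. $\square$

## B. Proof of Theorem 4.3

First replace $F(\varepsilon)$ by $\min\{F(\varepsilon),1/\varepsilon\}$. This leaves $g_T$ unchanged, because $\varepsilon+1/(\varepsilon T)\ge2T^{-1/2}$. It replaces $b_T$ by $\min\{b_T,\sqrt T\}$, so the hypothesis still holds by (4).

Let $H=F(\Delta_*/3)$ on realizable instances and $H=r(T)$ on the others. This guarantee has degree $2$. By Theorem 4.1, it suffices to show that it is affordable.

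Fix $\mathcal C$ and $T$. Write $w=w_{\mathcal C}$ and $M=\sup_{\mathcal C}\Delta_*$. Let $\overline\Delta$ and $\underline\Delta$ be the pointwise supremum and infimum of the gap functions in $\mathcal C$. Set $n=\min\{T,\lceil4/M^2\rceil\}$ if $M>0$, and $n=T$ otherwise. In both cases $n^{-1/2}\ge M/3$. With $b=b_n$, the definitions of $b_n$ and $g_n$ give, for all $\nu\in\mathcal C$,
$$b\le H(\nu,T),\qquad(g_n-\Delta_*^+)^+\le H(\nu,T)/n.\tag{10}$$

**Case 1: some arm has $\overline\Delta(a)\le4b\,w(a)^2$.** By (10), the point mass at this arm satisfies (2).

**Case 2: every arm has $w(a)^2<\overline\Delta(a)/(4b)$.** By (6), $\overline\Delta(a^+)\le w(a^+)$, and so $w(a^+)<1/(4b)$. By (6) again, the excess gaps in $\mathcal C$ lie in an interval of length $1/(4b)$. Consequently
$$\overline\Delta-\underline\Delta\le w+\frac1{4b}\le\sqrt{\frac{\overline\Delta}{4b}}+\frac1{4b}.$$
This implies $\sqrt{\overline\Delta}-\sqrt{\underline\Delta}\le b^{-1/2}$ at every arm. The claim is immediate where $\overline\Delta\le1/(4b)$, and elsewhere it follows on dividing by $\sqrt{\overline\Delta}$.

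All gap functions of $\mathcal C$ thus lie in one ball $\mathcal B(\Delta^\circ,b)$. Hence some arm $a^\circ$ has $\overline\Delta(a^\circ)\le\omega(b)\le g_n$. By (10),
$$\ell_\nu(a^\circ)\le H(\nu,T)/n\qquad\text{for all }\nu\in\mathcal C.$$
If $n=T$, or if all these losses vanish, the point mass at $a^\circ$ satisfies (2).

Otherwise $M>0$ and $g_n\le n^{-1/2}\le M/2$. Some member has positive loss and so $\mu_\nu(a^\circ)<S$, while $\sup_{\nu\in\mathcal C}\mu_\nu(a^\circ)\ge S+M-g_n$. Therefore $w(a^\circ)^2\ge M^2/4\ge1/n$, and the point mass at $a^\circ$ again satisfies (2). $\square$

## C. Episodic Reinforcement Learning

Fix a finite action set and a finite layered state space with one initial state. Write $z$ for a state–action pair. Let $N$ be the number of pairs $(z,x)$ with $x$ a state in the layer after $z$. An episode then has at most $N$ steps and visits each $z$ at most once.

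An instance $\nu$ specifies transition probabilities $P_\nu(x|z)$ and mean rewards $m_\nu(z)\in[-1,1]$. Rewards are observed at every step with standard Gaussian noise. A round is an episode, an arm is a deterministic policy, and $\mu_\nu(a)$ is its value. Gaps and losses are defined as before and are at most $2N$.

The class may be any set of instances with $\Delta_*\le1$ that has the following closure property. Along with each realizable instance, it contains the copies whose rewards at the initial state are lowered by any $s\in[0,\Delta_*]$.

For a family $\mathcal C$, define
$$v(z)=\sup_{\nu,\nu'\in\mathcal C}\Big[\big(m_\nu(z)-m_{\nu'}(z)\big)^2+\sum_x\big(\sqrt{P_\nu(x|z)}-\sqrt{P_{\nu'}(x|z)}\big)^2\Big].$$
Let $G\le6N$ be the sum of $v$ along an episode, and put $w_{\mathcal C}(a)^2=\sup_{\nu\in\mathcal C}\mathbb E_\nu^aG$. In Definition 3.1, use this width and replace $5\ln(eT)$ by $17(e^{17}+1)N\lambda^2$, where $\lambda=\ln(2eNT)$.

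**Theorem C.1.** *In this setting, every attainable guarantee is affordable. For every affordable guarantee of degree $D$, some algorithm satisfies the bounds of Theorem 4.1, with $d$ replaced by $N$ and each leading factor replaced by a fixed polynomial in $N$ and the corresponding logarithm.*

*Proof of necessity.* Fix $\nu_0\in\mathcal C$, with kernel $P_0$. Call a transition $(z,x)$ *fragile* if $P_0(x|z)>(1+1/\lambda)P_{\nu'}(x|z)$ for some $\nu'\in\mathcal C$. Since $(1+1/\lambda)^{-1/2}\le1-1/(4\lambda)$, a fragile transition has $P_0(x|z)\le16\lambda^2v(z)$.

Let $\sigma$ be the first step at which the transition is fragile or the running sum of $v$, over all episodes, reaches $1/\lambda$. Let $\tau$ be the episode containing $\sigma$, or $T$ if that is earlier. Define $p$ as in Theorem 3.2. Under $\nu_0$, the expected number of fragile transitions up to episode $\tau$ is at most $16N\lambda^2\,\mathbb E_0\sum_{t\le\tau}G_t$. Counting the three ways of stopping gives
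$$1\le17N\lambda^2\,\mathbb E_0\Big[\sum_{t\le\tau}G_t+\frac\tau T\Big]\le17N\lambda^2\,\mathbb E_0\tau\cdot\Big(\mathbb E_p[w_{\mathcal C}^2]+\frac1T\Big).\tag{11}$$

Fix $\nu\in\mathcal C$, and let $Y_j$ be the likelihood ratio of $\nu_0$ to $\nu$ at step $j$. For $0\le y\le1+1/\lambda$, Taylor's theorem gives
$$y^{1+\lambda}\le1+(1+\lambda)(y-1)+16\lambda^2(\sqrt y-1)^2.$$
Take $y=P_0(x|z)/P_\nu(x|z)$, multiply by $P_\nu(x|z)$, and sum over all $x$ with $y\le1+1/\lambda$. These include every non-fragile transition of positive probability. The linear terms contribute at most zero, because $P_0\ge P_\nu$ at the remaining $x$. The Gaussian reward contributes a factor of at most $\exp(\lambda^2(m_{\nu_0}(z)-m_\nu(z))^2)$. Hence
$$\mathbb E_0\big[Y_j^\lambda\,\mathbb I[\text{step }j\text{ is not fragile}]\ \big|\ \text{past},z_j\big]\le e^{16\lambda^2v(z_j)}.$$

By the maximal inequality, the product of the $Y_j$ exceeds $e^{17}$ before step $\sigma$ with $\nu_0$-probability at most $e^{-\lambda}$. Changing measure separately for each episode, we obtain
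$$\mathbb E_0\sum_{t\le\tau}\ell_\nu(a_t)\le e^{17}H(\nu,T)+2NTe^{-\lambda}\le(e^{17}+1)H(\nu,T).$$
Together with (11), this proves affordability. $\square$

*Proof of sufficiency.* Fix a policy $a$ and $\nu,\nu'\in\mathcal C$, and let $Q,Q'$ be the two laws of the state sequence. Exchange the kernels one layer at a time, keeping those of $\nu$ in the earlier layers. The triangle and Cauchy–Schwarz inequalities give
$$\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\le N\,\mathbb E_\nu^aG.\tag{12}$$
Since $Q'\le2Q+2(\sqrt Q-\sqrt{Q'})^2$ and $G\le6N$, it follows that
$$w_{\mathcal C}(a)^2\le14N^2\,\mathbb E_\nu^aG\qquad\text{for every }\nu\in\mathcal C.\tag{13}$$

In phase $k$, let $n_t(z)$ count the visits to $z$ before episode $t$. Let $\hat P$ be the empirical kernel, and $\hat m$ the empirical mean reward rounded to a multiple of $1/n$. The set $\mathcal C_t$ consists of the instances $\nu'$ that satisfy, at every visited $z$,
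$$\big(m_{\nu'}(z)-\hat m(z)\big)^2+\sum_x\Big(\sqrt{P_{\nu'}(x|z)}-\sqrt{\hat P(x|z)}\Big)^2\le\frac{CNk}{n_t(z)}.$$
For $j$ samples from a law $P$ on at most $N$ points, $\mathbb P[j\,\mathrm{KL}(\hat P,P)>y]\le(j+1)^Ne^{-y}$ (Cover & Thomas, 2006, Theorem 11.2.1). The sum over $x$ is at most this divergence. Gaussian concentration and a union bound show that, for large $C$ and with probability at least $1-1/n$, every $\mathcal C_t$ contains the true instance and its copies lowered by at most $4u$. For the copies we use $(4u)^2\le16/n_t(z)$.

On $\mathcal C_t$ we have $v(z)=O(Nk/\max\{1,n_t(z)\})$. Summing over visits gives $\sum_{t\le n}G_t=O(N^2k^2)$. Apply (13) in the rounds where $\mathcal C_t$ contains both the true instance and the copy. The proof of Lemma A.1 then gives the same bound with a polynomial in $N$ and $k$ in place of $Cd^2k^3$.

Episode returns are sub-Gaussian with variance proxy $2N^2$. With the barrier of the test moved to $-2N^2/u$, Lemma A.2 holds with $20N^2n$ in place of $10n$. Section A.3 uses only these two lemmas, so its argument completes the proof. $\square$

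Finally, (12) and the Cauchy–Schwarz inequality give $|\mu_\nu(a)-\mu_{\nu'}(a)|\le3N^{3/2}w_{\mathcal C}(a)$. Let $\Delta_{\min}$ be the smallest positive gap of a policy. The proof of Corollary 4.2 shows that $9N^3/\max\{\Delta_{\min},\Delta_*,T^{-1/2}\}$ is affordable. Hence one algorithm, knowing neither gap, achieves
$$\mathcal R_T^S\le\frac{\operatorname{poly}\big(N,\ln(2/\Delta_*)\big)}{\max\{\Delta_{\min},\Delta_*\}}$$
on every realizable instance and at every horizon.
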